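# VERTEX SPARSIFICATION AND THE PRICE OF STEINER NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected, capacitated graph with $k$ terminals, we ask how well the minimum cuts between all subsets of terminals can be approximated by a graph with a limited number of additional (Steiner) nodes. For convex combinations of contractions, we determine the exponent of the best quality over a wide range of sizes. Quality $O(\sqrt{\log k}\log\log k)$ is always achievable with $k^{O(1)}$ nodes. In the worst case, quality $(\log k)^{1/2-o(1)}$ is unavoidable even with $\exp\exp((\log k)^{o(1)})$ nodes, and constant quality requires $\exp(k^{\Omega(1)})$ nodes. For arbitrary undirected sparsifiers, we construct graphs for which every $n$-node sparsifier has quality $\Omega(\sqrt{\log k/\log\log k}\,/(\log n)^{1/4})$. On these graphs polynomial size forces quality $\tilde\Omega((\log k)^{1/4})$, and constant quality requires $k^{\tilde\Omega(\log k)}$ nodes. The upper bound is existential and uses a Lipschitz extension theorem of Naor.

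**Key words.** vertex sparsification, minimum cut, Steiner node, 0-extension, Lipschitz extension

## 1. Introduction.

**1.1. Background.** Moitra [19] proved that the minimum cuts between subsets of $k$ terminals can all be approximated, within a factor $O(\log k/\log\log k)$, by a graph on the terminals alone. Such a graph is called a *cut-sparsifier*, and the factor is its *quality*. His sparsifiers are convex combinations of contractions, so any cut found in the sparsifier pulls back to the original graph at no greater expected cost. Efficient constructions followed in [3], [8] and [17].

Makarychev and Makarychev [17] identified the best quality with a Lipschitz extension constant and gave a lower bound of $\Omega(\sqrt{\log k}/\log\log k)$. Naor [20] recently proved an upper bound of $O(\sqrt{\log k})$, although his sparsifiers are not guaranteed to come from contractions.

These bounds concern sparsifiers that contain nothing but terminals. Most applications only need the sparsifier to be small, and Moitra closed his paper by asking whether $k^{O(1)}$ extra nodes help. We study the quantitative form of his question.

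QUESTION 1. *What is the best quality that can be guaranteed by a cut-sparsifier with $n$ nodes?*

Most of what is known concerns quality close to one. Exact sparsifiers with $2^{2^k}$ nodes exist [12]. They can require $2^{\Omega(k)}$ nodes [15], and doubly exponentially many if they must be contractions [13]. Chen and Tan [4] showed that a contraction of quality $1+\epsilon$ can require $k^{\tilde\Omega(1/\epsilon)}$ nodes. Chuzhoy [6] and Kratsch and Wahlström [14] gave sparsifiers whose size is polynomial in the total capacity at the terminals, but this capacity is not bounded in terms of $k$. Eiben, Sharma and Wahlström [7] list the existence of polynomial-size sparsifiers of constant quality as open.

For the more demanding notion of a *flow*-sparsifier, Chen, Tan and Yang [5] proved a lower bound of about $(\log k)^{0.3}$ for convex combinations of contractions. Their bound allows a certain number $k^{1+o(1)}$ of nodes.

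**1.2. Contractions.** We begin with the model of [19], enlarged so that a contraction may keep some Steiner nodes. We prove in Theorem 3.3 that every graph has a contraction-based sparsifier with $k^{O(1)}$ nodes and quality

$$O(\sqrt{\log k}\,\log\log k).$$

This is nearly a quadratic improvement on the bound in [19]. The idea is to replace each node by a short random hash of its position among the minimum cuts. Only polynomially many hash values matter, and Naor's theorem tells us how to decode them.

Further Steiner nodes then buy very little for a long time. In Theorem 4.2 we show that for each $Q\ge1$ there is a graph for which quality $Q$ requires contractions with $n$ nodes, where

$$\log\log n\ \ge\ \Omega\Big(\frac{\log k}{Q^2\log 2Q}\Big)-O(\log\log k).$$

So the optimal quality is $(\log k)^{1/2+o(1)}$ for every size between a fixed polynomial in $k$ and $\exp\exp((\log k)^{o(1)})$. Constant quality requires $\exp(k^{\Omega(1)})$ nodes. Every flow-sparsifier is a cut-sparsifier of at least as good quality, so this also strengthens the lower bound of [5] in both parameters.

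**1.3. Arbitrary Sparsifiers.** A general sparsifier need not resemble the original graph, so a lower bound can use only its cut values. In Theorem 5.3 we construct graphs for which every sparsifier with $n$ nodes has quality

$$\Omega\left(\frac{\sqrt{\log k/\log\log k}}{(\log n)^{1/4}}\right).$$

Thus polynomially many Steiner nodes can at best reduce the exponent of $\log k$ from $1/2$ to $1/4$. We do not determine where in this range the truth lies.

The terminals of our graph form a grid in $m\approx\log k/\log\log k$ dimensions. The graph is designed so that slicing it along any of the $2^m$ diagonal directions costs no more than slicing it along an axis, up to a constant. Informally, a network can only have this property if it looks $\Omega(m)$-dimensional at each of $\Omega(m)$ different scales, and this takes $\exp(\Omega(m^2))$ nodes. We measure the dimension at a scale by the error made in removing Gaussian noise of that scale.

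## 2. Preliminaries.

Logarithms are natural, $k$ is sufficiently large, and all implied constants are universal. We write $|\cdot|$ for the Euclidean norm.

**2.1. Cut-Sparsifiers and Quality.** Let $G=(V,E)$ be a finite undirected graph with capacities $c(e)>0$ and terminals $K\subset V$. For $U\subset K$, let $h^G_K(U)$ be the minimum capacity of a cut $(A,V-A)$ with $A\cap K=U$.

DEFINITION 2.1. *An undirected, capacitated graph $H$ that contains $K$ is a* cut-sparsifier of quality $Q$ *if $h_K^G(U)\le h_K^H(U)\le Q\,h^G_K(U)$ for all $U\subset K$.*

A *contraction* $G_f$ is obtained by identifying the nodes in each part of a partition $f$ of $V$, where no part contains two terminals. Every cut of $G_f$ is a cut of $G$, so $h_K^{G_f}\ge h_K^G$.

DEFINITION 2.2. *A sparsifier is* contraction-based *if it has the form $\sum_f\gamma(f)G_f$ for a probability distribution $\gamma$. Here the capacities of $G_f$ are scaled by $\gamma(f)$, and the graphs are glued together at the terminals.*

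The terminal cut function of this graph is $\sum_f\gamma(f)h_K^{G_f}$. Our upper bound will count all of its nodes. Our lower bound will apply to the largest single contraction in the support of $\gamma$.

**2.2. Potentials.** Orient the edges arbitrarily. For $z:V\to\mathbb R$ and $e=(u,v)$, let $\nabla_ez=z(v)-z(u)$. The *cost* of the potential $z$ is $\sum_ec(e)|\nabla_ez|$. For $\phi:K\to\mathbb R$, let $h_K^G(\phi)$ be the least cost of a potential that extends $\phi$.

CLAIM 1. *We have $h_K^G(\phi)=\int h_K^G(\{\phi>s\})\,ds$, and some optimal potential takes its values in $[\min\phi,\max\phi]$.*

*Proof.* The cost of $z$ is the integral over $s$ of the capacity of the cut $\{z>s\}$, which gives one inequality. For the other, choose an inclusion-minimal minimum cut $A_U$ for each set $U=\{\phi>s\}$ with $\min\phi\le s<\max\phi$. If $U\subset U'$, then submodularity shows that $A_U\cap A_{U'}$ is a minimum cut for $U$, so $A_U\subset A_{U'}$. These nested sets are the level sets of the required potential. □

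In particular, a sparsifier $H$ of quality $Q$ satisfies $h_K^H(\phi)\le Q\,h_K^G(\phi)$ for every $\phi$.

**2.3. Lipschitz Extension.** We use Naor's bound in the following form. Its equivalence with the bound on terminal-only sparsifiers is proved in [17].

THEOREM 2.3. *[20] There is $\alpha=O(\sqrt{\log k})$, $\alpha \ge 1$, with the following property. If $Y$ is a finite subset of $\ell_1$ and $N\subset Y$ has at most $k$ points, then every $1$-Lipschitz map $N\to\ell_1^d$ extends to an $\alpha$-Lipschitz map $Y\to\ell_1^d$.*

## 3. Good Contractions Exist.

As in [19], a zero-sum game reduces the problem to rounding an $\ell_1$ semi-metric. We give the rounding procedure first.

Suppose we are given sets $A_1,\dots,A_d\subset V$ and weights $w_i\ge0$. Let

$$z(v)=(w_i1_{A_i}(v))_{i\le d}\in\ell_1^d,\qquad \beta(u,v)=\|z(u)-z(v)\|_1 .$$

Let $t(v)$ be a terminal nearest to $v$, and let $r(v)=\beta(v,t(v))$. Set $\Lambda=\lceil\log k\rceil$ and $L=\lceil\log\Lambda\rceil$.

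**3.1. A Single Scale.** The next lemma combines the random partition of Calinescu, Karloff and Rabani [1] with the parity hashing of Kushilevitz, Ostrovsky and Rabani [16].

LEMMA 3.1. *For each $\Delta>0$ there is a random map $\zeta_\Delta$ from $V_\Delta=\{v:r(v)\le\Delta\}$ to $\ell_1^d$ such that, for all $u,v\in V_\Delta$:*

1. $E\|\zeta_\Delta(v)-z(v)\|_1=O(\alpha L)\,\Delta$;
2. $E\|\zeta_\Delta(u)-\zeta_\Delta(v)\|_1=O(\alpha L)\,\beta(u,v)$;
3. *$\zeta_\Delta$ takes at most $k^{O(1)}$ values, and all of them lie in $z(K)$ unless some distance between terminals lies in $[L\Delta,4\Lambda\Delta]$.*

*Proof.* Let $R=\Lambda\Delta$. For each terminal $o$ we first define a random map $\Phi_o$ on the nodes of $V_\Delta$ within distance $R$ of $o$.

Let $K_o$ be the set of terminals within distance $2R$ of $o$. Let $N_o$ be a maximal subset of $K_o$ that contains $o$ and has pairwise distances at least $L\Delta$. Each node $v$ in the domain of $\Phi_o$ has $t(v)\in K_o$, so it is within $(L+1)\Delta$ of $N_o$. If $N_o=\{o\}$, we let $\Phi_o$ be the constant $z(o)$.

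Otherwise, sample each set $A_i$ an independent Poisson number of times, with mean $w_i/R$. Give each node the parity of the number of sampled sets that contain it. Two nodes at distance $\beta$ receive different bits with probability $\frac12(1-e^{-2\beta/R})$. This is at most $\beta/R$, and it is at least $\beta/(9R)$ when $\beta\le4R$. Repeat this independently $D=\lceil300\Lambda^2/L\rceil$ times to obtain strings $s(v)\in\{0,1\}^D$, and write $d_H$ for Hamming distance.

For distinct $t,t'\in N_o$, the mean of $d_H(s(t),s(t'))$ is at least $D\beta(t,t')/(9R)\ge33\Lambda$. By a Chernoff bound, with probability at least $1-k^{-2}$ we have

$$d_H(s(t),s(t'))\ge\frac{D\,\beta(t,t')}{18R}\qquad\text{for all }t,t'\in N_o .$$

Call the hash *good* in this case. For a good hash, Theorem 2.3 gives a map $\Psi:\{0,1\}^D\to\ell_1^d$ with Lipschitz constant $18\alpha R/D$ such that $\Psi(s(t))=z(t)$ for $t\in N_o$.

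Let $j=\lceil10D/\Lambda\rceil=\Theta(\Lambda/L)$. Call a string *near* if it is within distance $j$ of $s(t)$ for some $t\in K_o$. Define

$$\Phi_o(v)=\begin{cases}\Psi(s(v))&\text{if the hash is good and $s(v)$ is near,}\\ z(o)&\text{otherwise.}\end{cases}$$

There are at most $k(eD/j)^j\le k\Lambda^j=k^{O(1)}$ near strings. Also, $d_H(s(v),s(t(v)))$ is binomial with mean at most $j/10$, so

$$\Pr[d_H(s(v),s(t(v)))\ge j]\le e^{-j}\le1/D. \tag{1}$$

To bound the displacement of $v$, choose $t\in N_o$ with $\beta(v,t)\le(L+1)\Delta$. In the first case of the definition, the displacement is at most $\beta(v,t)+(18\alpha R/D)\,d_H(s(v),s(t))$, which has mean $O(\alpha L)\Delta$. The second case has probability at most $k^{-2}+1/D$, and there the displacement is at most $R$. Hence

$$E\|\Phi_o(v)-z(v)\|_1=O(\alpha L)\Delta. \tag{2}$$

Now consider two nodes $u,v$. Their images agree if the hash is not good or if neither string is near. The case in which both strings are near contributes at most $18\alpha\beta(u,v)$ to the expected distance between the images.

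Suppose that $s(u)$ is near and $s(v)$ is not. Then the images are within $18\alpha R$ of each other, because $\Psi(s(o))=z(o)$. Moreover, some bit differs between $u$ and $v$, while at least $j$ of the *other* bits differ between $v$ and $t(v)$. By independence of the bits and (1), this has probability at most $D\cdot(\beta(u,v)/R)\cdot(1/D)$. The remaining case is symmetric, so

$$E\|\Phi_o(u)-\Phi_o(v)\|_1\le54\alpha\,\beta(u,v). \tag{3}$$

Both (2) and (3) also hold when $N_o=\{o\}$.

Finally, independently of the hashes, choose a uniform radius in $[R/2,R]$ and a uniform ordering of $K$. Let $o(v)$ be the first terminal within this radius of $v$, and set $\zeta_\Delta(v)=\Phi_{o(v)}(v)$.

The terminal that is $i$-th closest to $\{u,v\}$ is the first to reach the pair, and reaches just one of its nodes, with probability at most $2\beta(u,v)/(iR)$. Summing over $i$ shows that $o(u)\ne o(v)$ with probability $O(\beta(u,v)/\Delta)$.

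The first property is now (2). For the second, use (3) when $o(u)=o(v)$, and use (2) and the triangle inequality otherwise. The third follows from the count of near strings, since $N_o=\{o\}$ for every $o$ unless some distance between terminals lies in $[L\Delta,4R]$. □

**3.2. All Scales.**

LEMMA 3.2. *There is a random map $\zeta:V\to\ell_1^d$ that agrees with $z$ on $K$, takes at most $k^{O(1)}$ values, and satisfies $E\|\zeta(u)-\zeta(v)\|_1=O(\alpha L)\beta(u,v)$ for all $u,v$.*

*Proof.* Choose $\theta\in[0,1]$ uniformly. If $r(v)=0$, let $\zeta(v)=z(v)$. Otherwise let $\Delta(v)$ be the least number of the form $2^{i+\theta}$, $i\in\mathbb Z$, that is at least $r(v)$, and let $\zeta(v)=\zeta_{\Delta(v)}(v)$.

Only $O(k^2\log\Lambda)$ of these scales can produce values outside $z(K)$, which bounds the number of values. For every fixed $\theta$, the expected displacement of $v$ is $O(\alpha L)r(v)$.

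Suppose $r(u)\le r(v)$. If $r(u)\le\beta(u,v)$, then $r(v)\le2\beta(u,v)$ and the triangle inequality gives the bound. Otherwise $r(v)\le2r(u)$, and the two scales differ with probability at most $\log_2(r(v)/r(u))\le2\beta(u,v)/r(u)$. Given that they differ, the expected distance between the images is $O(\alpha L)r(u)$. Given that they agree, Lemma 3.1 applies. □

**3.3. The Zero-Sum Game.**

THEOREM 3.3. *Every undirected, capacitated graph with at most $k$ terminals has a contraction-based cut-sparsifier with $k^{O(1)}$ nodes in total and quality $O(\sqrt{\log k}\log\log k)$.*

*Proof.* Components can be treated separately, so assume that $G$ is connected and has at least two terminals. One player chooses a contraction $f$, the other chooses a nonempty proper subset $U$ of $K$, and the second player wins $N(f,U)=h_K^{G_f}(U)/h_K^G(U)$.

Let $\mu$ be a mixed strategy for the second player. For each $U$ take a minimum cut $A_U$, with weight $w_U=\mu(U)/h_K^G(U)$. The resulting semi-metric satisfies $\sum_ec(e)\beta(e)=1$. By Lemma 3.2, some outcome $\zeta$ has

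$$\sum_{(u,v)\in E}c(u,v)\|\zeta(u)-\zeta(v)\|_1\le q,\qquad q=O(\alpha L).$$

Let $f$ identify the non-terminals that have the same value of $\zeta$. The $U$-coordinate of $\zeta$ is a potential on $G_f$ that extends $w_U1_U$. So $G_f$ has $k^{O(1)}$ nodes and, by Claim 1, $E_{U\sim\mu}N(f,U)\le q$.

To limit the number of contractions, we also bound the largest payoff. Fix a Gomory–Hu tree on $K$ [10], and let $U_{st}$ be the terminal cut associated with the tree edge $st$. Apply the previous paragraph to the average of $\mu$ and the uniform distribution on these cuts. We obtain $f$ with $E_\mu N(f,U)\le2q$ and $N(f,U_{st})\le2kq$ for every tree edge.

Up to complementation, any $U$ is the symmetric difference of the sets $U_{st}$ over the tree edges that it separates. Each of these satisfies $h_K^G(U_{st})\le h_K^G(U)$. Terminal cut functions are subadditive under symmetric difference, so $N(f,U)\le2k^2q$ for *every* $U$.

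Restrict the first player to contractions with this property and with $k^{O(1)}$ nodes. The Min-Max Theorem gives a distribution on them for which $E_fN(f,U)\le2q$ for all $U$. Average $3k^3$ independent samples from it. By a Chernoff bound, the average payoff for a fixed $U$ exceeds $4q$ with probability at most $e^{-k}$. A union bound over the at most $2^k$ sets $U$ completes the proof. □

## 4. Better Contractions Are Huge.

Our hard graph lives in a space of functions on the hypercube. Its terminals are linear functions, and its Steiner nodes are linear functions perturbed by a little noise at every other Fourier level. We show that a good contraction has to retain a great deal of information about this noise. The proof is a nonlinear counterpart of the rank lower bound of Figiel, Johnson and Schechtman [9], which underlies the terminal-only lower bound in [17].

**4.1. A Gaussian Grid.** Fix $Q\ge1$. Let $\eta=1/\lceil500Q\rceil$, and let $m\ge\eta^{-2}$ be an integer. Let $X=\{\pm1\}^m$, and let $\chi_S(x)=\prod_{a\in S}x_a$ for $S\subset[m]$. Expectations $E_x$ and $E_y$ are uniform on $X$.

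With independent standard Gaussians $g_S$, define a random vector $\xi\in\mathbb R^X$ by

$$\xi(x)=\sum_S\sigma_{|S|}\,g_S\,\chi_S(x),\qquad\sigma_1=\frac1{\sqrt m},\qquad\sigma_j=\frac{\eta}{\sqrt{m\binom mj}}\quad(j\ne1).$$

Let $\omega$ be its density, and put $p=m^{-1/2}(g_{\{1\}},\dots,g_{\{m\}})$. Then $\xi(x)$ is the standard Gaussian $\langle x,p\rangle$ plus an independent Gaussian of variance $\eta^2$.

Let $K$ be an $\eta$-net of the unit ball of $\mathbb R^m$ with $|K|\le(3/\eta)^m$, and let $t(\xi)\in K$ be nearest to $p$. The norm of a standard Gaussian vector has variance at most one, so

$$E|t(\xi)-p|\le\eta+E(|p|-1)_+\le\eta+m^{-1/2}\le2\eta. \tag{4}$$

The hyperplanes $\xi(x)=i\eta$, for $x\in X$ and integers $-1/\eta<i\le1/\eta$, divide $\mathbb R^X$ into finitely many cells. These cells are the Steiner nodes of $G$. There are two kinds of edges:

- Two cells that share a facet $\tau$ are joined with capacity $\int_\tau\omega$.
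- A cell $C$ and a terminal $t$ are joined with capacity $\eta^{-1}\Pr[\xi\in C,\ t(\xi)=t]$.

Let $\psi(s)=\max(-1,\min(1,s))$, and define $\phi_x(t)=\psi(\langle x,t\rangle)$.

CLAIM 2. $E_x\,h_K^G(\phi_x)\le5$.

*Proof.* Extend $\phi_x$ to the cells by $\eta\lfloor\psi(\xi(x))/\eta\rfloor$. This potential jumps by $\eta$ across $2/\eta$ hyperplanes. The total capacity in each of them is a value of the density of $\xi(x)$, which is at most $1/2$. So the edges between cells cost at most $1$.

On average over $x$, the terminal edges cost at most $\eta^{-1}(\eta+\eta+2\eta)=4$. The three terms come from the rounding, the noise and (4). □

**4.2. A Trace Argument.**

LEMMA 4.1. *If a contraction $G_f$ with $n$ nodes satisfies $E_x\,h_K^{G_f}(\phi_x)\le5Q$, then*

$$\log n\ge\frac{1}{64m^2}\exp\Big(\frac m{800Q^2}\Big).$$

*Proof.* For each $y\in X$, choose an optimal potential for $\phi_y$ in $G_f$, with values in $[-1,1]$. Pull it back to a function $\zeta_y(\xi)$ that is constant on cells. The vector $\zeta=(\zeta_y)_{y\in X}$ takes at most $n$ values. Write $\hat\zeta(S)=E_y[\zeta_y\chi_S(y)]$, so that $\sum_S\hat\zeta(S)^2\le1$.

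The cost of the terminal edges and (4) give $E_yE|\zeta_y-\psi(\langle y,p\rangle)|\le7Q\eta$. For a standard Gaussian $Z$ we have $E[Z\psi(Z)]>0.68$. So Cauchy–Schwarz gives

$$E_yE[\zeta_y\,\langle y,p\rangle]\ge0.68-\sqrt{14Q\eta}\ge\tfrac12. \tag{5}$$

Let $D(x,y)$ be the sum, over all facets normal to coordinate $x$, of the capacity times the jump of $\zeta_y$ in the direction of increasing $\xi(x)$. For a kernel $\kappa$ on $X\times X$, put

$$T(\kappa)=E_y\sum_x\kappa(x,y)D(x,y).$$

The cost of the edges between cells gives

$$|T(\kappa)|\le5Q\max|\kappa|. \tag{6}$$

Gaussian integration by parts gives $E[g_S\zeta_y]=\sigma_{|S|}\sum_x\chi_S(x)D(x,y)$. Therefore

$$T(\chi_S\otimes\chi_S)=\frac{E[g_S\hat\zeta(S)]}{\sigma_{|S|}}. \tag{7}$$

Take $\kappa_0(x,y)=\langle x,y\rangle/m$. By (7), $T(\kappa_0)$ is the left side of (5). Let $\kappa$ agree with $\kappa_0$ where $|\kappa_0|>1/(20Q)$, and be zero elsewhere. By (6) we still have $T(\kappa)\ge1/4$.

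However, $\kappa$ is exponentially small in mean square. It depends only on $\langle x,y\rangle$, so $\kappa=\sum_S\lambda_{|S|}\,\chi_S\otimes\chi_S$ for some numbers $\lambda_j$. By Parseval's identity and Hoeffding's inequality,

$$\sum_j\binom mj\lambda_j^2=E_xE_y\,\kappa(x,y)^2\le2e^{-m/(800Q^2)}.$$

Hence $(\lambda_j/\sigma_j)^2\le V:=2m\eta^{-2}e^{-m/(800Q^2)}$ for every $j$. By (7),

$$T(\kappa)=E\sum_S\frac{\lambda_{|S|}}{\sigma_{|S|}}\,g_S\,\hat\zeta(S).$$

For each fixed one of the $n$ possible values of $\zeta$, this sum is a centered Gaussian of variance at most $V$. The expected maximum of $n$ such variables is at most $\sqrt{2V\log n}$. So $\log n\ge1/(32V)$, and the lemma follows from $\eta^{-2}\le m$. □

THEOREM 4.2. *For every sufficiently large $k$ and every $Q\ge1$, there is a graph with $k$ terminals for which every contraction-based sparsifier of quality $Q$ uses a contraction with $n$ nodes, where*

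$$\log\log n\ge\Omega\Big(\frac{\log k}{Q^2\log2Q}\Big)-O(\log\log k).$$

*Proof.* Let $m=\lfloor\log k/\log(3/\eta)\rfloor$. If $m<\eta^{-2}$, then the first term is $O(1)$ and there is nothing to prove. Otherwise take the graph above, and add isolated terminals until there are $k$.

By Claims 1 and 2, a sparsifier $\sum_f\gamma(f)G_f$ of quality $Q$ satisfies $\sum_f\gamma(f)\,E_xh_K^{G_f}(\phi_x)\le5Q$. So Lemma 4.1 applies to some $f$ in the support of $\gamma$. □

Solving for $Q$, contractions with at most $n\ge k$ nodes have worst-case quality

$$\Omega\left(\sqrt{\frac{\log k}{\log\log k\cdot\log\log n}}\right).$$

For polynomial or quasi-polynomial $n$, this matches Theorem 3.3 up to a factor of $O((\log\log k)^2)$.

## 5. A Lower Bound for Arbitrary Sparsifiers.

The argument of §4 relied on the noise in $G$, and a general sparsifier is free to discard that noise. Here we use only the existence of certain potentials and certain flows in the sparsifier.

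**5.1. A Hyperplane Arrangement.** The use of minimum cuts in the dual graph of an arrangement to approximate surface area goes back to Sullivan [21]. See also [2] for the realization of crystalline norms by homogenization.

Let $m\ge2$, $M=2m^2$ and $K=\{0,\dots,M-1\}^m$. Divide the box $(0,M)^m$ into cells by the hyperplanes $p_a=i$ and $\langle x,p\rangle=i$, where $a\in[m]$, $x\in X=\{\pm1\}^m$ and $i\in\mathbb Z$. The $2^{O(m^2)}$ cells are the Steiner nodes of $G$.

Each facet $\tau$ gives an edge. An interior facet joins its two cells. A facet on the boundary of the box joins its cell to the terminal $\lfloor p\rfloor$, where $p$ is any point of the cell. If $\nu$ is the unit normal of $\tau$, the capacity of the edge is

$$M^{1-m}\,\mathrm{area}(\tau)\,\|\nu\|_\infty .$$

Apart from the factor $M^{1-m}$, this is the largest area of a projection of $\tau$ along a coordinate axis.

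For $t\in K$ write $\bar t=t/(M-1)\in[0,1]^m$, and let $\phi_x(t)=\langle x,\bar t\rangle$.

LEMMA 5.1. *For every $x\in X$ we have $h_K^G(\phi_x)\le3$. For every $a\in[m]$, every cut separating $\{t:\bar t_a=0\}$ from $\{t:\bar t_a=1\}$ has capacity at least $1$.*

*Proof.* Extend $(M-1)\phi_x$ to the cells by $\lfloor\langle x,p\rangle\rfloor$. Among interior facets, this potential changes only across those normal to $x$, and there it changes by $1$. Almost every line through the box in the direction $e_1$ crosses $M$ such facets, so their total capacity is $M$.

The boundary edges have total capacity $2m$, and the potential changes by at most $m$ along each of them. So the cost is at most $M+2m^2=2M\le3(M-1)$.

For the second statement, almost every line through the box in the direction $e_a$ determines a path between the two sets of terminals. Each of these paths contains an edge of the cut. A uniformly random such line uses a given edge with probability at most the capacity of that edge. □

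**5.2. A Lipschitz Denoiser.** We next show that a distribution on few segments looks low-dimensional at some scale that is not too small. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^m$. For a bounded random vector $P$ independent of them, let

$$\mathrm{mmse}(\rho)=E\big|P-E[P\mid P+\rho g]\big|^2\le m\rho^2.$$

The identity of Guo, Shamai and Verdú [11] expresses the mutual information as

$$I(P;P+\rho g)=\int_\rho^\infty\frac{\mathrm{mmse}(s)}{s^2}\,\frac{ds}s. \tag{8}$$

The conditional expectation can have a large Lipschitz constant, and we repair this using Minty's parametrization of monotone maps [18].

LEMMA 5.2. *Let $n\ge e^m$ and $S=\sqrt{\log n}$. Suppose that $P$ is supported on a union of at most $n^2$ segments (or points) in the ball of radius $m$. Then there are $\sigma\in(0,1)$ with $\log(1/\sigma)=O(S)$, and a smooth map $\Psi:\mathbb R^m\to\mathbb R^m$ with Jacobian $J$, such that:*

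1. *$\|J(y)\|_{op}\le2$ for all $y$;*
2. $E\|J(P+\sigma g)\|_F^2=O(S)$;
3. $E|\Psi(P+\sigma g)-P|\le1/8$.

*Proof.* Once we are told which segment contains $P$, only a one-dimensional Gaussian channel remains. So

$$I(P;P+\rho g)\le2\log n+\tfrac12\log(1+m^2/\rho^2).$$

Let $\rho_0=1/(16\sqrt m)$. At $\rho=e^{-S}\rho_0$ the right side is $O(S^2)$. By (8), some $\rho\in[e^{-S}\rho_0,\rho_0]$ therefore satisfies $\mathrm{mmse}(\rho)=O(S)\rho^2$. Fix this $\rho$.

Let $T(y)=E[P\mid P+\rho g=y]$. Its Jacobian is the conditional covariance of $P$ divided by $\rho^2$, so $T$ is the gradient of a smooth convex function. Hence $I+T$ is a diffeomorphism of $\mathbb R^m$, and we can define $\Psi_0$ by

$$\Psi_0\Big(\frac{y+T(y)}2\Big)=T(y).$$

Its Jacobian is $2DT(I+DT)^{-1}$, which has operator norm at most $2$.

Put $Y=P+\rho g$. The points $P+\frac\rho2g$ and $\frac12(Y+T(Y))$ differ by $\frac12(T(Y)-P)$. Therefore $|\Psi_0(P+\frac\rho2g)-P|\le2|T(Y)-P|$, and

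$$E\big|\Psi_0(P+\tfrac\rho2g)-P\big|^2\le4\,\mathrm{mmse}(\rho). \tag{9}$$

Let $\sigma=\rho/\sqrt8$, so that $\sigma g+\sigma g'$ is distributed as $\frac\rho2g$. Since $S\ge\sqrt m$, we have $\log(1/\sigma)=O(S)$. Define $\Psi(y)=E\,\Psi_0(y+\sigma g')$.

The first property is inherited from $\Psi_0$. The third follows from (9), because $2\rho\sqrt m\le1/8$. For the second, note that for any vector $w$,

$$J(y)=\sigma^{-1}E\big[(\Psi_0(y+\sigma g')-w)\,g'^{\,T}\big].$$

By Bessel's inequality, $\|J(y)\|_F^2\le\sigma^{-2}E|\Psi_0(y+\sigma g')-w|^2$. Now take $y=P+\sigma g$ and $w=P$, and apply (9). □

We also need a standard tail bound.

CLAIM 3. *If $\|J\|_{op}\le2$ and $\lambda>0$, then $\Pr_x\big[\,|Jx|^2>2\|J\|_F^2+16\lambda\,\big]\le e^{-\lambda}$ for uniform $x\in X$.*

*Proof.* Let $s_i$ be the singular values of $J$. Then

$$E_xe^{|Jx|^2/16}=E_gE_xe^{\langle g,Jx\rangle/\sqrt8}\le E_ge^{|J^Tg|^2/16}=\prod_i\Big(1-\frac{s_i^2}8\Big)^{-1/2}\le e^{\|J\|_F^2/8}.$$

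Now apply Markov's inequality. □

**5.3. The Lower Bound.**

THEOREM 5.3. *Every cut-sparsifier with $n$ nodes for the graph of §5.1 has quality $\Omega(\sqrt m/(\log n)^{1/4})$. Consequently, for every sufficiently large $k$ there is a graph with $k$ terminals for which every cut-sparsifier with $n$ nodes has quality*

$$\Omega\left(\frac{\sqrt{\log k/\log\log k}}{(\log n)^{1/4}}\right).$$

*Proof.* The second statement follows from the first by taking the largest $m$ with $(2m^2)^m\le k$ and adding isolated terminals.

Let $H$ be a sparsifier of quality $Q$ with $n\ge|K|\ge e^m$ nodes, and merge its parallel edges. From now on all nodes, edges and capacities are those of $H$. We will use the flows in $H$ to evaluate one sum, and then use the potentials in $H$ to bound it.

*Flows.* By Lemma 5.1 and the max-flow min-cut theorem, for each $a\in[m]$ there is a flow $F_a$ of value $1$ from $\{\bar t_a=0\}$ to $\{\bar t_a=1\}$, with $|F_a(e)|\le c(e)$. Let $b_a(t)$ be its net inflow at the terminal $t$. We may assume that $\sum_t|b_a(t)|=2$, and we have $\sum_tb_a(t)\bar t_a=1$. For every function $\psi$ on the nodes,

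$$\sum_eF_a(e)\nabla_e\psi=\sum_{t\in K}b_a(t)\psi(t). \tag{10}$$

Write $F(e)=(F_1(e),\dots,F_m(e))$, so that $|F(e)|\le\sqrt m\,c(e)$.

*Potentials.* By Lemma 5.1 and Claim 1, each $\phi_x$ extends to a potential $z_x$ on $H$ with $|z_x|\le m$ and cost at most $3Q$. Define

$$u(v)=E_x[z_x(v)\,x]\in\mathbb R^m,\qquad\ell(e)=E_x|\nabla_ez_x|,\qquad W=\sum_ec(e)\ell(e)\le3Q .$$

Then $u(t)=\bar t$ at the terminals, $|u(v)|\le m$ by Bessel's inequality, and $|\nabla_eu|\le\sqrt m\,\ell(e)$. Applying (10) to the first coordinate of $u$ shows that $W\ge1$. Extend $u$ and $z_x$ linearly along the edges, writing $u(e,s)$ and $z_x(e,s)$ for $s\in[0,1]$.

Define a random point $P$ by mixing two distributions equally:

- Choose $e$ with probability $c(e)\ell(e)/W$, choose $s$ uniformly, and let $P=u(e,s)$.
- Choose $(a,t)$ with probability $|b_a(t)|/(2m)$, and let $P=\bar t$.

Apply Lemma 5.2 to obtain $S,\sigma,\Psi$ and $J$. Let $\omega$ be the density of $\sigma g$, let $\pi$ be the density of $P+\sigma g$, and let $\bar\Psi(p)=E\,\Psi(p+\sigma g)$. The sum that we study is

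$$\Sigma=\sum_a\sum_eF_a(e)\,\nabla_e(\bar\Psi_a\circ u).$$

*The sum is large.* By (10) and the third property in Lemma 5.2,

$$\Sigma=\sum_{a,t}b_a(t)\bar\Psi_a(\bar t)\ge m-4m\,E|\bar\Psi(P)-P|\ge\frac m2. \tag{11}$$

*The sum is small.* We have $D\bar\Psi(p)=\int\omega(y-p)J(y)\,dy$ and $\nabla_eu=E_x[(\nabla_ez_x)\,x]$. Integrating along each edge gives

$$\Sigma=\int E_x\langle A(x,y),J(y)x\rangle\,dy,$$

where

$$A(x,y)=\sum_eF(e)\,\nabla_ez_x\int_0^1\omega(y-u(e,s))\,ds .$$

The vector $A(x,y)$ records how much of each flow crosses the level sets of $z_x$ near $y$. We bound it in two ways. First, by the capacity constraints and the choice of $P$,

$$E_x|A(x,y)|\le2\sqrt m\,W\,\pi(y). \tag{12}$$

Second, flow conservation prevents $A$ from concentrating on too few $x$. Apply (10) to $\psi(v)=z_x(v)\,\omega(y-u(v))$, and use the product rule along each edge. This gives

$$A_a(x,y)=\sum_tb_a(t)z_x(t)\,\omega(y-\bar t)-\sum_eF_a(e)\int_0^1z_x(e,s)\,\frac{\partial}{\partial s}\omega(y-u(e,s))\,ds .$$

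On the right, $x$ enters only through the values of $z_x$, which are bounded by $m$. Also,

$$\int\Big|\frac{\partial}{\partial s}\omega(y-u(e,s))\Big|\,dy\le\frac{|\nabla_eu|}\sigma\le\frac{\sqrt m\,\ell(e)}\sigma .$$

Summing over $a$, we obtain

$$\int\max_x|A(x,y)|\,dy\le2m^2+\frac{m^{5/2}W}\sigma\le\frac{3m^3W}\sigma. \tag{13}$$

Let $\lambda=\log(m^3/\sigma)=O(S)$, and let $R(y)=(2\|J(y)\|_F^2+16\lambda)^{1/2}$. We always have $|J(y)x|\le2\sqrt m$, so Claim 3 gives

$$E_x\big[|A(x,y)|\,|J(y)x|\big]\le R(y)\,E_x|A(x,y)|+2\sqrt m\,e^{-\lambda}\max_x|A(x,y)|.$$

Integrate over $y$, using (12), (13) and the second property in Lemma 5.2. We get

$$\Sigma\le2\sqrt m\,W\,E\,R(P+\sigma g)+6\sqrt m\,W=O(\sqrt m\,W\sqrt S).$$

Comparing this with (11) shows that $3Q\ge W=\Omega(\sqrt{m/S})$, as required. □

Equivalently, quality $Q$ requires $\log n=\Omega(m^2/Q^4)$. The graph $G$ itself has only $2^{O(m^2)}$ nodes. So every sparsifier of constant quality has $|V(G)|^{\Omega(1)}$ nodes, even though the number of terminals is $|V(G)|^{o(1)}$.

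## 6. Discussion.

Neither lower bound counts cut functions: each hard graph is specified by one or two parameters. The obstruction lies in realizing the cut values by a small graph, and our results do not rule out small data structures for terminal cuts.

The two lower bounds also have different causes. A contraction inherits the high-dimensional noise of the original graph, and this is why it needs doubly exponentially many nodes in terms of $m$. A general sparsifier can choose its own geometry, but it still has to supply many dimensions at many scales.

Lemma 3.2 can be read as a rounding algorithm for 0-extension with Steiner points, in the case where the semi-metric on all of $V$ is $\ell_1$. Moitra [19] proposed improved rounding for $\ell_1$ inputs as a route to quality $\tilde O(\sqrt{\log k})$. Theorem 3.3 shows that this route works once polynomially many Steiner points are allowed, and Theorem 4.2 shows that at this size it goes essentially no further.

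## 7. Open Questions.

For arbitrary sparsifiers of polynomial size, a gap remains between Theorem 5.3 and Naor's bound.

OPEN QUESTION 1. *Does every graph have a cut-sparsifier with $k^{O(1)}$ nodes and quality $(\log k)^{1/4+o(1)}$?*

By Theorem 4.2, such sparsifiers could not in general be contraction-based. The same is true of any positive answer to the next question.

OPEN QUESTION 2. *Does every graph have a cut-sparsifier of constant quality with $k^{O(\log k)}$ nodes?*

Finally, Theorem 3.3 is an existence result. We do not give a polynomial time construction.

## REFERENCES

[1] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM Journal on Computing*, 2004.

[2] A. Chambolle, M. Goldman, and M. Novaga, "Plane-like minimizers and differentiability of the stable norm," arXiv:1205.1289.

[3] M. Charikar, T. Leighton, S. Li, and A. Moitra, "Vertex sparsifiers and abstract rounding algorithms," *Foundations of Computer Science*, 2010.

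[4] Y. Chen and Z. Tan, "Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs," arXiv:2407.10852.

[5] Y. Chen, Z. Tan, and M. Yang, "Lower bounds on flow sparsifiers with Steiner nodes," arXiv:2602.12645.

[6] J. Chuzhoy, "On vertex sparsifiers with Steiner nodes," *Symposium on Theory of Computing*, 2012.

[7] E. Eiben, R. Sharma, and M. Wahlström, "Quasi-polynomial-sized vertex multicut-mimicking networks and kernelization for Vertex Multiway Cut," arXiv:2611.07880.

[8] M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar, "Vertex sparsifiers: new results from old techniques," *SIAM Journal on Computing*, 2014.

[9] T. Figiel, W. B. Johnson, and G. Schechtman, "Factorizations of natural embeddings of $l_p^n$ into $L_r$, I," *Studia Mathematica*, 1988.

[10] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *Journal of SIAM*, 1961.

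[11] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Transactions on Information Theory*, 2005.

[12] T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde, "Characterizing multiterminal flow networks and computing flows in networks of small treewidth," *Journal of Computer and System Sciences*, 1998.

[13] N. Karpov, M. Pilipczuk, and A. Zych-Pawlewicz, "An exponential lower bound for cut sparsifiers in planar graphs," arXiv:1706.06086.

[14] S. Kratsch and M. Wahlström, "Representative sets and irrelevant vertices: new tools for kernelization," *Foundations of Computer Science*, 2012.

[15] R. Krauthgamer and I. Rika, "Mimicking networks and succinct representations of terminal cuts," *Symposium on Discrete Algorithms*, 2013.

[16] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM Journal on Computing*, 2000.

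[17] K. Makarychev and Y. Makarychev, "Metric extension operators, vertex sparsifiers and Lipschitz extendability," *Israel Journal of Mathematics*, 2016.

[18] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, 1962.

[19] A. Moitra, "Vertex sparsification and oblivious reductions," *SIAM Journal on Computing*, 2013.

[20] A. Naor, "De-Höldering factorization," arXiv:2609.07564.

[21] J. M. Sullivan, *A Crystalline Approximation Theorem for Hypersurfaces*, Ph.D. thesis, Princeton University, 1990.
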